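# PRESCRIBED ACCUMULATION SETS FOR POLYNOMIAL MONOTONIC ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Meyer proved that the iterates of a strictly monotonic, upper semi-continuous, uniformly compact algorithm accumulate on a continuum of fixed-points. It is shown that this continuum can be arbitrary even when the algorithm is a polynomial map and the objective is a convex quadratic. An explicit one-parameter family of such algorithms in $n+4$ variables is given. Every continuum in the open $n$-cube is, for a dense set of parameters, the accumulation set from every feasible starting point outside two subspaces of codimension two. For single-valued semialgebraic algorithms of any finite order of smoothness, $n+2$ variables suffice, and for $n\ge2$ this number cannot be reduced.

## 1. Introduction

The aim of this paper is to determine whether the basic convergence theorem of Meyer [11, Theorem 3.1] can be strengthened for algorithms given by algebraic formulas. Using a result of Ostrowski [12], that theorem concludes that the accumulation points of a monotonic algorithm form a continuum. (By a continuum we mean a non-empty compact connected set, possibly a point.) Meyer's Appendix exhibits a circle of accumulation points, for a mapping defined point by point along a spiral. Later examples of non-convergence, by Absil, Mahony and Andrews [1], Bauschke and Noll [3], and Bolte and Pauwels [5], likewise use data that are not semialgebraic. Since analytic or semialgebraic data force convergence under stronger descent conditions [1, 2], one might expect such data at least to restrict the continuum in Meyer's theorem.

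We will show that they impose no restriction. Any continuum in $\mathbb R^n$, after scaling, is the accumulation set of almost every orbit of a polynomial monotonic algorithm in $\mathbb R^{n+4}$. The degree depends only on $n$, and the continuum is encoded in a single real parameter. We will also show that for single-valued semialgebraic algorithms and $n\ge2$, the least number of auxiliary variables that suffices for all continua is exactly two. The algorithms are built for this purpose, and no claim is made about methods in practical use.

The closest algebraic result known to us is the universal polynomial differential equation of Bournez and Pouly [6]. There one coordinate of a solution follows a prescribed function, for a specially chosen initial condition, and the number of variables is estimated to exceed three hundred. The dynamics considered here are discrete and monotonic, and the starting point needs no tuning. Prescribed Milnor attractors are studied by Hantáková and Mlíchová [8] in the much larger class of continuous maps.

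## 2. A Family of Polynomial Algorithms

The algorithms to be considered have the form $y_{k+1}=S(y_k)$, where $S$ is a single-valued mapping of a compact set $G$ into itself. For such mappings Meyer's hypotheses say that (a) $S$ is continuous, and (b) there is a continuous $\phi$ with $\phi(S(y))<\phi(y)$ whenever $S(y)\ne y$. As in [11], $S$ will then be called a *CUM mapping*. Meyer's theorem states that $\|y_{k+1}-y_k\|\to0$ and that the set $\Omega(y_0)$ of accumulation points is a continuum of fixed-points. (Single-valuedness is what makes our problem non-trivial. With a point-to-set mapping one could trace out a continuum by choosing the successors.)

Let $Q=[-1,1]^n$ and fix a prime $P>n$. For real $x,\lambda$ and complex $z$, define
$$V(x,z)=(1-x^2)(\operatorname{Re}z+2x\operatorname{Im}z),\qquad H(x,\lambda)=\lambda(1-x^2)^2-x,\qquad \Psi(x)=\frac{x}{(1-x^2)^2}.$$
The function $\Psi$ is an increasing homeomorphism of $(-1,1)$ onto $\mathbb R$, and will be applied to vectors componentwise. Feasibility of the iterates will follow from the observation that

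(2.1) if $|x|\le1$, $\delta\ge0$ and $2|g|+\delta\le1$, then $x^+=x+(1-x^2)g-\delta x$ lies in $[-1,1]$.

Indeed, $1\mp x^+=(1\mp x)\bigl(1\mp(1\pm x)g-\delta\bigr)+\delta\ge0$.

The problem addressed by our algorithms is the convex program
$$\text{minimize }\ \rho=|w_1|^2+|w_2|^2\quad\text{subject to }\ (x,w)\in G=Q\times\{w\in\mathbb C^2:\rho\le\bar\rho\},$$
where $\bar\rho>0$ is small and $\mathbb C^2$ is identified with $\mathbb R^4$. Fix an integer $N\ge2P+5$. For $w\ne0$ and $j=1,\dots,n$ put
$$\zeta_1=\frac{w_1^2}{2\rho},\quad \zeta_2=\frac{w_2^2}{2\rho},\quad \sigma=\frac{|w_1|^2}{\rho},\quad Z_j=\frac{\zeta_1\zeta_2^{\,j}}{(1-\zeta_1)(1-\zeta_2^P)},\quad h=\rho^N|1-\zeta_1|^2|1-\zeta_2^P|^2.$$
For $\alpha\in[1,2]$ define $S_\alpha(x,w)=(x^+,w^+)$ by
$$\begin{aligned}
x_j^+&=x_j+h\bigl(\rho V(x_j,Z_j)-\rho^2x_j\bigr),\\
w_1^+&=w_1\bigl[1+h\bigl(-\tfrac i2-\tfrac14\rho^2+(1-2\sigma)(1-\sigma)\bigr)\bigr],\\
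w_2^+&=w_2\bigl[1+h\bigl(\tfrac{i\alpha}2-\tfrac14\rho^2-(1-2\sigma)\sigma\bigr)\bigr],
\end{aligned}\tag{2.2}$$
and let $S_\alpha(x,0)=(x,0)$. We write $A\asymp B$ if $A/B$ lies between two positive constants.

**Lemma 2.1** The mapping $S_\alpha$ is polynomial in the $n+4$ real variables and affine in $\alpha$, with rational coefficients. If $\bar\rho$ is small enough, then for all $\alpha\in[1,2]$ it is a CUM mapping on $G$ with $\phi=\rho$, its set of fixed-points is the solution set $Q\times\{0\}$, and for $y=(x,w)$ with $w\neq0$,
$$\rho^+=\rho\bigl(1-\tfrac12h\rho^2+O(h^2)\bigr),\qquad \rho-\rho^+\asymp\rho^{N+3},\qquad \|S_\alpha(y)-y\|\asymp\rho^{N+1/2}.\tag{2.3}$$

Proof: Both $h/\rho^N$ and $hZ_j/\rho^N$ are polynomials of degree at most $2P+2$ in $\zeta_1,\zeta_2$ and their conjugates. Hence $h$ and $hZ_j$ are polynomials in $w,\bar w$ divisible by $\rho^3$, which proves the first assertion.

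Since $|\zeta_1|,|\zeta_2|\le\frac12$, we have $|Z_j|\le1$ and $h\asymp\rho^N$. Thus $x^+\in Q$ by (2.1). The terms containing $1-2\sigma$ cancel to first order in $|w_1^+|^2+|w_2^+|^2$, which gives the first two relations in (2.3). In particular $0<\rho^+<\rho$. The imaginary parts of the brackets in (2.2) show that $\|w^+-w\|\asymp h\rho^{1/2}$, while $\|x^+-x\|=O(h\rho)$. ∎

From now on $\bar\rho$ is a fixed rational number small enough for Lemma 2.1.

## 3. Basic Realization Theorems

We will show that $w$ acts on each $x_j$ as a quasi-periodic forcing of strength $t^{-1/2}$, where $t=\rho^{-2}$. Once $t$ is much larger than $1/|\omega|$, a component $\gamma e^{i\omega t}$ of the forcing produces a drift proportional to $|\gamma|^2/\omega$. This is the Lie bracket effect known from averaging theory (see Kurzweil and Jarník [10]). The drift does not depend on the phase of $\gamma$, which is why the starting point will not matter. The small divisors $\omega$ will be arranged so that their drifts add up to a tour of the continuum. The use of very well approximable frequencies to obtain wild solutions of algebraic equations goes back to Vijayaraghavan [13].

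Consider a countable sum $F(t)=\sum_\nu\gamma_\nu e^{i\omega_\nu t}$ with distinct non-zero real frequencies, and let
$$\Lambda(\ell)=\sum_{|\omega_\nu|\ge1/\ell}\frac{|\gamma_\nu|^2}{\omega_\nu}.$$
The signal $F$ will be called *admissible* if its indices can be divided into *ordinary* ones and an empty or infinite sequence $\nu_1,\nu_2,\dots$ of *resonant* ones, so that

(3.1) $\sum_{\nu\text{ ordinary}}|\gamma_\nu|\,(1+|\omega_\nu|^{-3/4})<\infty$,

(3.2) $|\gamma_{\nu_m}|^2/\omega_{\nu_m}\to0$ and $|\omega_{\nu_{m+1}}|\le4^{-m}|\omega_{\nu_m}|$, and

(3.3) $\Lambda$ is bounded.

Note that (3.1) and (3.2) imply $\sum|\gamma_\nu|<\infty$. The following lemma is proved in the Appendix.

**Lemma 3.1** Let $F$ be admissible and let $b\in\mathbb R$. If $x:[t_0,\infty)\to[-1,1]$ is locally Lipschitz and
$$x'(t)=t^{-1/2}V(x(t),F(t))+t^{-1}H(x(t),b)+o(1/t)$$
outside a null set, then $x(t)-\Psi^{-1}(\Lambda(t)+b)\to0$ as $t\to\infty$.

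The signals arising from (2.2) are indexed by pairs $\nu=(p,q)$ of positive integers. For irrational $\alpha$ put $c_\nu=4^{-p-q}$ and $\omega_\nu=q\alpha-p$. For $j=1,\dots,n$ and real $\theta_1,\theta_2$ let
$$F_j(t)=\sum_{\nu:\ q\equiv j\ (\mathrm{mod}\ P)}c_\nu\,e^{i(p\theta_1+q\theta_2)}e^{i\omega_\nu t}.\tag{3.4}$$
The corresponding functions $\Lambda_j$ do not depend on $\theta_1,\theta_2$.

**Lemma 3.2** Let $Y\subset\mathbb R^n$ be a continuum. For a dense set of irrational $\alpha\in(1,2)$, the signals (3.4) are admissible and the set of accumulation points of $(\Lambda_1(\ell),\dots,\Lambda_n(\ell))$ as $\ell\to\infty$ is $Y$.

Proof: We use the following facts [9] about the convergents $p_l/q_l$ of $\alpha=[1;a_1,a_2,\dots]$. Consecutive denominators are coprime, and $q_{l+1}=a_{l+1}q_l+q_{l-1}$. The number $q_l\alpha-p_l$ has sign $(-1)^l$, and
$$a_{l+1}q_l<|q_l\alpha-p_l|^{-1}<(a_{l+1}+2)q_l.\tag{3.5}$$
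Finally, by Legendre's theorem, $|q\alpha-p|\ge1/(2q)$ unless $(p,q)$ is a multiple of some $(p_l,q_l)$.

Since $Y$ is compact and connected, it contains a sequence $\{z_m\}$ with $z_{m+1}-z_m\to0$ whose accumulation set is $Y$. (Run through finer and finer finite nets along finer and finer chains.) Let $e_\nu$ be the unit vector $e_j$ if $q\equiv j \pmod P$ with $1\le j\le n$, and let $e_\nu=0$ otherwise.

*Construction.* We start with an arbitrary finite string of partial quotients, which accounts for the density, and extend it in stages. Let $\alpha_m$ be the number whose expansion is the string after stage $m$ followed by ones, and put
$$L_m=\sum_\nu \frac{c_\nu^2}{\omega_\nu(\alpha_m)}\,e_\nu\qquad(m\ge0).$$
This series converges absolutely, since $\alpha_m$ has bounded partial quotients.

At stage $m\ge1$, let $j=j(m)\in\{1,\dots,n\}$ be congruent to $m$ modulo $n$. Choose $\delta_m\neq0$ within $2^{-m}$ of the $j$-th component of $z_m-L_{m-1}$.

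If $q_l\not\equiv0\pmod P$, then some $a_{l+1}\in\{1,\dots,P\}$ gives $q_{l+1}\equiv j$. If $q_l\equiv0$, then $q_{l+1}\not\equiv0$. By appending partial quotients from $\{1,\dots,P\}$ we can therefore reach an arbitrarily large index $l$ with $q_l\equiv j$ and $(-1)^l=\operatorname{sign}\delta_m$. Set $\nu_m=(p_l,q_l)$ and $c=c_{\nu_m}$, and end the stage by appending
$$a_{l+1}=\bigl\lceil|\delta_m|/(c^2q_l)\bigr\rceil.$$
By (3.5), however the expansion is continued, $d_m=c^2/\omega_{\nu_m}$ has the sign of $\delta_m$, and $|\delta_m|\le|d_m|\le|\delta_m|+3c^2q_l$. Since $c^2q_l\to0$ as $l\to\infty$, we may take $l$ so large that, for every continuation,
$$|d_m-\delta_m|\le2^{-m},\qquad|d_m|\le c_{\nu_m}^{-1/2},\qquad|\omega_{\nu_m}|\le4^{-m}|\omega_{\nu_{m-1}}|.\tag{3.6}$$
(The last condition is omitted for $m=1$.) Let $\alpha$ be the number given by the resulting infinite expansion, and declare the $\nu_m$ resonant.

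*The ordinary indices.* There is a $\kappa>0$ such that
$$|\omega_\nu|\ge\kappa\,c_\nu^{5/4}\tag{3.7}$$
holds at $\alpha$ for all ordinary $\nu$, and at every $\alpha_m$ for all $\nu\notin\{\nu_1,\dots,\nu_m\}$. To see this, suppose first that $\nu=k\nu_r$, where $k\ge2$ and $\nu_r$ has already been selected. Then (3.6) gives $|\omega_\nu|\ge c_{\nu_r}^{5/2}\ge c_\nu^{5/4}$. In all other cases, (3.5) and Legendre's theorem give $|\omega_\nu|\ge1/((A+2)q)$, where $A$ is the maximum of $P$ and the initial partial quotients. This proves (3.7), and (3.1) follows because $\sum c_\nu^{1/16}<\infty$.

*The limit.* Put $D_m=\sum_{r\le m}\delta_re_{j(r)}$. Write $L_m-D_m$ as a series over $\nu$ by subtracting $\delta_re_{j(r)}$ from the term of index $\nu_r$, for each $r\le m$. By (3.6) and (3.7), the term of index $\nu$ has norm at most $c_\nu^{3/4}/\kappa$, plus $2^{-r}$ if $\nu=\nu_r$. This bound is summable and independent of $m$. Since $\alpha_m\to\alpha$, dominated convergence yields
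$$L_m-D_m\to R=\sum_{\nu\text{ ordinary}}\frac{c_\nu^2}{\omega_\nu}e_\nu+\sum_r(d_r-\delta_r)e_{j(r)},$$
where the right side is evaluated at $\alpha$.

Let $E_m=z_m-R-D_m$. By the choice of $\delta_m$, the $j(m)$-th component of $E_m$ is $o(1)$. Its other components differ from those of $E_{m-1}$ by $o(1)$. Since $j(m)$ runs cyclically through $1,\dots,n$, it follows that $E_m\to0$. Hence $D_m-D_{m-1}\to0$, so $d_m\to0$, and (3.2) holds for each $F_j$. Finally, if $|\omega_{\nu_{m+1}}|<1/\ell\le|\omega_{\nu_m}|$, then
$$(\Lambda_1(\ell),\dots,\Lambda_n(\ell))=R+D_m+o(1)=z_m+o(1).$$
This proves (3.3) and identifies the accumulation set. ∎

**Theorem 3.3** The polynomial CUM mappings $S_\alpha$ have the following properties:

(3.8) for every continuum $K\subset(-1,1)^n$ there is a dense set of $\alpha\in[1,2]$ such that $\Omega(y_0)=K\times\{0\}$ for all $y_0=(x,w)\in G$ with $w_1w_2\ne0$;

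(3.9) for almost every $\alpha\in[1,2]$, the iterates converge from every $y_0\in G$.

Proof: Let $\alpha$ be irrational and suppose that $w_1w_2\ne0$ initially. The brackets in (2.2) do not vanish, so this condition persists. By (2.3), $t_k=\rho_k^{-2}$ increases to infinity. Since $N\ge9$, the increments $\Delta_k=t_{k+1}-t_k$ satisfy
$$\Delta_k=h_k\bigl(1+O(t_k^{-3})\bigr),\qquad h_k=O(t_k^{-4}).$$

Consider first $u_k=\log(|w_1|^2/|w_2|^2)$, evaluated at the $k$-th iterate. As $1-2\sigma=-\tanh(u/2)$, we obtain from (2.2)
$$u_{k+1}=u_k-2\Delta_k\tanh(u_k/2)+O(\Delta_kt_k^{-3}).$$
Because $\Delta_k\to0$ and $\sum\Delta_k=\infty$, this forces $u_k\to0$. For large $k$ we then have $|u_{k+1}|\le(1-\Delta_k/2)|u_k|+C\Delta_kt_k^{-3}$. Since $t_{k+1}^{-3}\ge t_k^{-3}(1-3\Delta_k/t_k)$, induction gives $u_k=O(t_k^{-3})$. Thus $|\zeta_1|$ and $|\zeta_2|$ both equal $\frac14+O(t_k^{-3})$.

In one iteration the arguments of $\zeta_1$ and $\zeta_2$ change by $-\Delta_k$ and $\alpha\Delta_k$, with errors $O(\Delta_kt_k^{-3})$. The errors from the $k$-th iteration onward add up to $O(t_k^{-2})$. Hence there are $\theta_1,\theta_2$ such that, at the $k$-th iterate,
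$$\zeta_1=\tfrac14e^{i(\theta_1-t_k)}+O(t_k^{-2}),\qquad\zeta_2=\tfrac14e^{i(\theta_2+\alpha t_k)}+O(t_k^{-2}).$$
Expanding $Z_j$ in powers of $\zeta_1,\zeta_2$ gives $Z_j=F_j(t_k)+O(t_k^{-2})$, with $F_j$ as in (3.4).

Let $x(t)$ interpolate the $x$-parts of the iterates linearly between the times $t_k$. Since $F_j$ is Lipschitz and $\Delta_k=O(t_k^{-4})$, the first line of (2.2) becomes
$$x_j'(t)=t^{-1/2}V(x_j(t),F_j(t))-t^{-1}x_j(t)+O(t^{-2}).$$
If the $F_j$ are admissible, Lemma 3.1 with $b=0$ shows that $x_j(t)-\Psi^{-1}(\Lambda_j(t))\to0$ for each $j$. The iterates and their interpolation have the same accumulation points, since the steps tend to zero. Taking $\alpha$ from Lemma 3.2 with $Y=\Psi(K)$ proves (3.8).

For almost every $\alpha$ there is a $\kappa>0$ with $|q\alpha-p|\ge\kappa q^{-2}$ for all $p,q$. The $F_j$ are then admissible with no resonant indices, and each $\Lambda_j$ has a limit. So the iterates converge when $w_1w_2\neq0$. When exactly one of $w_1,w_2$ vanishes, all the $Z_j$ vanish and each $x_j$ is monotone. When $w=0$ the iterates are constant. This proves (3.9). ∎

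By treating the parameter as a variable, we obtain one algorithm that exhibits all continua at once.

**Corollary 3.4** There is a polynomial CUM mapping with rational coefficients on
$$G'=\{(x,w,a):(x,w)\in G,\ \rho\le a\le2\rho\}\subset\mathbb R^{n+5}$$
such that, for every continuum $K\subset(-1,1)^n$, the starting points with accumulation set $K\times\{0\}$ are dense in $G'$.

Proof: Substitute $\alpha=a/\rho$ in (2.2) and put $a^+=a\rho^+/\rho$. Since $\rho^3$ divides $h$, the two brackets $B_1,B_2$ in (2.2) are polynomials congruent to $1$ modulo $\rho$. Hence $\rho^+/\rho=1+\sigma(|B_1|^2-1)+(1-\sigma)(|B_2|^2-1)$ is a polynomial as well. The ratio $a/\rho$ is constant along each non-stationary orbit, so Lemma 2.1 and (3.8) apply. ∎

Theorem 3.3 may be compared with the convergence theorem of Attouch, Bolte and Svaiter [2]. Write $s_k=\|y_{k+1}-y_k\|$. For a polynomial $f$, their theorem says that a bounded sequence converges if, for some positive constants $C_1$ and $C_2$,
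$$f(y_k)-f(y_{k+1})\ge C_1s_k^2\quad\text{and}\quad\|\nabla f(y_{k+1})\|\le C_2s_k.\tag{3.10}$$
If either exponent is relaxed by any amount, every continuum becomes possible.

**Corollary 3.5** Let $0<\varepsilon<1$ and take $N$ with $4/(2N+1)\le\varepsilon$. For the convex polynomial $f=\rho^{N+1}$, all orbits of $S_\alpha$ satisfy (3.10) with $s_k^{2+\varepsilon}$ in the first inequality. For $f=\rho^{N-1}$, they satisfy it with $s_k^{1-\varepsilon}$ in the second.

Proof: For $f=\rho^M$, (2.3) gives $f(y_k)-f(y_{k+1})\asymp\rho_k^{M+N+2}$, $\|\nabla f(y_{k+1})\|\asymp\rho_k^{M-1/2}$ and $s_k\asymp\rho_k^{N+1/2}$. Take $M=N\pm1$. ∎

## 4. The Number of Auxiliary Variables

The mappings $S_\alpha$ use four variables in addition to those of the continuum. In this section the least possible number is determined for semialgebraic mappings, i.e., those whose graphs are described by finitely many polynomial equations and inequalities. We first show that two variables are enough, and that no exceptional starting points are then needed.

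**Theorem 4.1** Let $K\subset(-1,1)^n$ be a continuum and $r$ a positive integer. There are a closed disk $D\subset\mathbb C$ centered at $0$ and a semialgebraic CUM mapping of class $C^r$ on $Q\times D$, with $\phi=|w|^2$ and fixed-point set $Q\times\{0\}$, such that $\Omega(x,w)=K\times\{0\}$ whenever $w\ne0$.

Proof: Take $\alpha$ from Lemma 3.2 with $Y=\Psi(K)$. For $w\ne0$ put
$$\epsilon=|w|^{2r},\qquad\zeta=4^{-1-\alpha}\,\frac{w^2}{|w|^2},\qquad Z_j(\zeta)=\frac{2\pi\zeta^j}{1-\zeta^P},$$
and define
$$x_j^+=x_j+\epsilon V+\epsilon^2\bigl(\tfrac12VV_x+2\pi H(x_j,b_j)\bigr),\qquad w^+=e^{i\pi\alpha}w\Bigl(1-\frac{\pi\epsilon^2}{2r}\Bigr).$$
Here $V$ and its partial derivative $V_x$ are evaluated at $(x_j,Z_j(\zeta))$, and the constants $b_j$ will be chosen below. Points with $w=0$ are left fixed.

The mapping is rational and smooth for $w\ne0$. Its non-polynomial terms are homogeneous in $w$ of degree at least $2r$, so it is of class $C^{2r-1}$. By (2.1) it is a CUM mapping with the stated fixed-points if $D$ is small.

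Let $t_k=2\pi k$. Along an orbit with $w\neq0$ we have $\epsilon_{k+1}^{-2}=\epsilon_k^{-2}+2\pi+O(\epsilon_k^2)$. Therefore, for some $\theta$,
$$\epsilon_k=t_k^{-1/2}+O(k^{-3/2}\log k),\qquad\zeta_k=4^{-1-\alpha}e^{i(\theta+\alpha t_k)}.$$
Use the last formula to define $\zeta_k$ for all integers $k$. Fix a smooth $\chi\ge0$ with support in $(0,2\pi)$ and integral $1$, let $\hat\chi(\omega)=\int\chi(t)e^{-i\omega t}dt$, and put
$$\tilde F_j(t)=\sum_{k\in\mathbb Z}\chi(t-t_k)Z_j(\zeta_k)=\sum_{q\ge1,\ q\equiv j}\ \sum_{p\in\mathbb Z}4^{-(1+\alpha)q}e^{iq\theta}\,\hat\chi(q\alpha-p)\,e^{i(q\alpha-p)t}.$$
The second equality comes from the Fourier series of the periodic function $\sum_k\chi(t-t_k)e^{-iq\alpha(t-t_k)}$.

Denote the coefficients of this signal by $\gamma_\nu$. They are absolutely summable, because $\hat\chi$ decays rapidly. If $|\omega_\nu|<1$, then $p\ge1$ and
$$|\gamma_\nu|^2=c_\nu^2\,16^{-\omega_\nu}|\hat\chi(\omega_\nu)|^2=c_\nu^2\bigl(1+O(|\omega_\nu|)\bigr).$$
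It follows that $\Lambda_j(\ell)-\tilde\Lambda_j(\ell)$ has a finite limit, where $\tilde\Lambda_j$ corresponds to $\tilde F_j$, and that $\tilde F_j$ is admissible with the same resonant indices as $F_j$. The limit does not depend on $\theta$, and we take it as $b_j$.

For $t_k\le t\le t_{k+1}$ let $v=\int_0^{t-t_k}\chi$, and interpolate by
$$x_j(t)=x_j+\epsilon vV+\epsilon^2\bigl(\tfrac12v^2VV_x+(t-t_k)H(x_j,b_j)\bigr),$$
where $x_j,\epsilon,V,V_x$ on the right belong to the $k$-th iterate. This path stays in $[-1,1]$ by (2.1). Since $V+\epsilon vVV_x=V(x_j(t),Z_j(\zeta_k))+O(\epsilon^2)$, differentiation gives
$$x_j'(t)=t^{-1/2}V(x_j(t),\tilde F_j(t))+t^{-1}H(x_j(t),b_j)+O(t^{-3/2}\log t).$$
By Lemma 3.1 and the choice of $b_j$, we have $x_j(t)-\Psi^{-1}(\Lambda_j(t))\to0$. The conclusion follows as in Theorem 3.3. ∎

The lower bound rests on a regularity property that holds for all semialgebraic CUM mappings, whatever the continuous function $\phi$ may be.

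**Theorem 4.2** Let $S$ be a single-valued semialgebraic CUM mapping on a compact set $G\subset\mathbb R^d$, $d\ge2$. There is a closed semialgebraic set $B$ of dimension at most $d-2$ with the following property: if $\Omega(y_0)$ is not a single point, then every point of $\Omega(y_0)\setminus B$ is the initial point of a unit-speed $C^1$ curve contained in $\Omega(y_0)$.

Proof: We use cell decomposition and three of its standard consequences [4]:

- A non-empty semialgebraic set $A$ satisfies $\dim(\bar A\setminus A)<\dim A$.
- A semialgebraic function of $d$ variables is continuous off a set of dimension at most $d-1$.
- Under a projection of a semialgebraic set of dimension at most $d-1$, the points with infinite fibres form a set of dimension at most $d-2$.

Let $U$ be the set of points of $G$ that are not fixed, and let $W=\bar U\setminus U$. The points of $W$ are fixed. A non-convergent orbit stays in $U$, so its accumulation points lie in $W$. Strict monotonicity gives $S(S(y))\ne y$ on $U$, so we may define there
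$$v(y)=\frac{S(S(y))-y}{\|S(S(y))-y\|}.$$

Apart from a set of dimension at most $d-2$, which we put into $B$, the set $W$ is a finite union of graphs of continuous semialgebraic functions over open subsets of coordinate hyperplanes. Take one such graph. On the cylinder over its base use coordinates $(u,z)$, where $z$ is the signed height above the graph. Let $\Theta(y)=(v(y),\operatorname{sign}z(S(y)))$ where this is defined, and $\Theta(y)=0$ elsewhere. Then $\Theta$ is bounded and semialgebraic.

Consider $\Theta$ on the side $z>0$. The closure of its set of discontinuities meets $\{z=0\}$ in dimension at most $d-2$. The closure of its graph adds a set of dimension at most $d-1$. Hence the points $(u,0)$ at which $\Theta$ has infinitely many limiting values also form a set of dimension at most $d-2$. Put the closures of both exceptional sets into $B$, and do the same for $z<0$ and for every graph.

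At any remaining point $(u,0)$, the function $\Theta$ is continuous on small open half-balls. Its set of limiting values from either side is therefore connected as well as finite, and so is a single point. Thus, near such a point, $\Theta$ extends continuously from each side to $\{z=0\}$.

Now let $\bar y\in\Omega(y_0)\setminus B$. Choose a closed ball $O$ of radius $r$ about $\bar y$ that does not contain $\Omega(y_0)$. Take $r$ so small that, on each side of $O$ that meets $U$, the function $v$ is defined and uniformly continuous and $\operatorname{sign}z(S(y))$ is constant. The orbit never meets $\{z=0\}$. So, for $y_k\in O$, the side of $y_{k+1}$ is determined from that of $y_k$ by a fixed self-map $\tau$ of $\{+,-\}$. Every such map satisfies $\tau^3=\tau$.

Choose $k_m\to\infty$ with $y_{k_m}\to\bar y$. The points $y_{k_m+1},y_{k_m+3},y_{k_m+5},\dots$ then lie on one side until the orbit leaves $O$, and we may assume that this side is the same for all $m$. Let $\Gamma_m:[0,r/2]\to O$ be the initial part of the polygon through these points, parametrized by arc length. It is defined for large $m$, because the orbit must leave $O$ and the steps tend to zero.

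The derivative of $\Gamma_m$ is the value of $v$ at the preceding vertex. A subsequence of $\{\Gamma_m\}$ converges uniformly to a curve $\Gamma$ in $\Omega(y_0)$. By uniform continuity, $\Gamma(s)=\bar y+\int_0^s\bar v(\Gamma(t))\,dt$, where $\bar v$ is the continuous extension of $v$ from the chosen side. Hence $\Gamma$ is of class $C^1$ and has unit speed. ∎

**Corollary 4.3** For every $n\ge2$ there is an arc $K\subset(-1,1)^n$ such that $K\times\{0\}$ is not an accumulation set of any single-valued semialgebraic CUM mapping in $\mathbb R^{n+1}$.

Proof: Choose points $(s_k,u_k)\in\mathbb R\times\mathbb R^{n-1}$, with $s_k\downarrow0$ and $u_k\to0$, whose coordinates are jointly algebraically independent over $\mathbb Q$. A non-zero real polynomial vanishes at only finitely many of them, since its coefficients generate a field of finite transcendence degree.

Take a continuous nowhere differentiable function $[0,s_1]\to\mathbb R^{n-1}$ vanishing at $0$. Add a continuous correction, affine on each $[s_{k+1},s_k]$, so that the graph passes through all these points. Let $K$ be this graph, scaled into the open cube. It contains no unit-speed $C^1$ curve, because the function is not $C^1$ on any interval. It lies in no algebraic hypersurface of $\mathbb R^n$, and hence in no semialgebraic set of dimension at most $n-1$. Now apply Theorem 4.2 with $d=n+1$. ∎

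**Example:** The pseudo-arc is a plane continuum that has more than one point but contains no arc. By Theorem 4.1 it is the accumulation set of every non-stationary orbit of a semialgebraic CUM mapping in $\mathbb R^4$. No homeomorphic copy of it occurs for such a mapping in $\mathbb R^3$. There the set $B$ of Theorem 4.2 has dimension at most one, so a non-degenerate accumulation set contains an arc whether or not it lies in $B$.

For $n\ge2$, then, exactly two auxiliary variables are required to realize all continua of the open $n$-cube by single-valued semialgebraic CUM mappings. For polynomial mappings we have shown that the number is two, three or four, and we have not determined which.

## APPENDIX

**Proof of Lemma 3.1.** Write $F=u_1+iu_2$ and $V(x,F)=f_1(x)u_1+f_2(x)u_2$, where $f_1=1-x^2$ and $f_2=2xf_1$. For $j,k\in\{1,2\}$ and $\ell=t-s>0$ put
$$X_j(s,t)=\int_s^tu_j(\tau)\,d\tau,\qquad X_{jk}(s,t)=\int_s^tX_j(s,\tau)u_k(\tau)\,d\tau.$$

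*Step 1.* We show that, uniformly in $s$ as $\ell\to\infty$,
$$X_j=o(\ell^{1/2}),\qquad X_{12}-X_{21}=\ell\,(\Lambda(\ell)+o(1)),\tag{A.1}$$
and that $\Lambda(\eta\ell)-\Lambda(\ell)\to0$ for each fixed $\eta>0$.

Let $\beta(z)=\min(|z|,1/|z|)$ and
$$E(\ell)=\sum_\nu|\gamma_\nu|\,|\omega_\nu|^{-1/2}\beta(\omega_\nu\ell)^{1/2}.$$
The ordinary part of this sum tends to zero by (3.1) and dominated convergence. So does the resonant part: each term tends to zero, and (3.2) gives $|\gamma_{\nu_m}||\omega_{\nu_m}|^{-1/2}\to0$ and $\sum_m\beta(\omega_{\nu_m}\ell)^{1/2}\le4$. Thus $E(\ell)\to0$. Termwise estimation gives
$$|X_1+iX_2|\le2\ell^{1/2}E(\ell),\qquad|\Lambda(\eta\ell)-\Lambda(\ell)|\le\max(\eta,1/\eta)\,E(\ell)^2.$$

It remains to consider
$$X_{12}-X_{21}=\operatorname{Im}\sum_{\mu,\nu}\bar\gamma_\mu\gamma_\nu I_{\mu\nu},\qquad I_{\mu\nu}=\int_s^t\!\int_s^\tau e^{i\omega_\nu\tau-i\omega_\mu\tau'}\,d\tau'\,d\tau.$$
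The diagonal terms add up to
$$\ell\sum_\nu\frac{|\gamma_\nu|^2}{\omega_\nu}\Bigl(1-\frac{\sin\omega_\nu\ell}{\omega_\nu\ell}\Bigr),$$
which differs from $\ell\Lambda(\ell)$ by at most $\ell E(\ell)^2$.

For fixed $\mu\ne\nu$, the integral $I_{\mu\nu}$ is bounded in $s$ and $t$, since $\omega_\mu$, $\omega_\nu$ and $\omega_\nu-\omega_\mu$ are non-zero. Integrating first in either variable also gives $|I_{\mu\nu}|\le2\ell/\max(|\omega_\mu|,|\omega_\nu|)$. By dominated convergence, the off-diagonal terms contribute $o(\ell)$ provided that
$$\sum_{\mu\ne\nu}\frac{|\gamma_\mu||\gamma_\nu|}{\max(|\omega_\mu|,|\omega_\nu|)}<\infty.$$
We check this in three cases, using $|\gamma_{\nu_m}|\le C|\omega_{\nu_m}|^{1/2}$.

- If both indices are ordinary, bound the maximum below by $|\omega_\mu\omega_\nu|^{1/2}$ and use (3.1).
- If $\mu$ is resonant and $\nu$ is ordinary, bound it below by $|\omega_\mu|^{1/4}|\omega_\nu|^{3/4}$. Then use (3.1) and $\sum_m|\omega_{\nu_m}|^{1/4}<\infty$.
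- The pairs of resonant indices contribute at most $C\sum_{m<m'}|\omega_{\nu_{m'}}/\omega_{\nu_m}|^{1/2}$, which is finite by (3.2).

This proves (A.1). Since $X_{jk}+X_{kj}=X_jX_k$, and $F$ and $\Lambda$ are bounded, we also obtain
$$|X_j|\le C\ell^{1/2},\qquad|X_{jk}|\le C\ell\qquad\text{for all }s\text{ and all }\ell>0.\tag{A.2}$$

*Step 2.* We next estimate the error of a second-order expansion, by an argument due to Davie [7]. Write the equation as $x'=t^{-1/2}V(x,F)+g(t)$, and increase $t_0\ge1$ so that $|g(t)|\le C/t$. Put
$$A_k(s)=s^{-1/2}f_k(x(s)),\qquad A_{jk}(s)=s^{-1}(f_jf_k')(x(s)),$$
$$R(s,t)=x(t)-x(s)-\int_s^tg-\sum_kA_k(s)X_k(s,t)-\sum_{j,k}A_{jk}(s)X_{jk}(s,t),$$
$$J_k(s,t)=A_k(t)-A_k(s)-\sum_jA_{jk}(s)X_j(s,t).$$
With $\delta=(\ell/s)^{1/2}$, we claim that there is an $M\ge1$ such that
$$|R(s,t)|\le M\delta^3\quad\text{whenever }M\delta\le1.\tag{A.3}$$

Suppose first that $\ell\le1$. For $\tau\in[s,t]$ the equation gives $x(\tau)-x(s)=\sum_jA_j(s)X_j(s,\tau)+O(\ell/s)$. By Taylor's formula $J_k(s,\tau)=O(\ell s^{-3/2})$, and so
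$$R(s,t)=\sum_k\int_s^tJ_k(s,\tau)u_k(\tau)\,d\tau=O(\ell^2s^{-3/2})=O(\delta^3).$$

Suppose now that (A.3) is known for lengths up to $2^m$. Let $\ell\le2^{m+1}$ and $M\delta\le1$, and let $\tau$ be the midpoint of $[s,t]$. Then $|R(s,\tau)|\le\delta^2$, so (A.2) gives
$$x(\tau)-x(s)=\sum_jA_j(s)X_j(s,\tau)+O(\delta^2)=O(\delta),$$
with constants independent of $M$. Hence $J_k(s,\tau)=O(s^{-1/2}\delta^2)$ and $A_{jk}(\tau)-A_{jk}(s)=O(s^{-1}\delta)$. The identity $X_{jk}(s,t)=X_{jk}(s,\tau)+X_{jk}(\tau,t)+X_j(s,\tau)X_k(\tau,t)$ yields
$$R(s,t)-R(s,\tau)-R(\tau,t)=\sum_kJ_k(s,\tau)X_k(\tau,t)+\sum_{j,k}\bigl(A_{jk}(\tau)-A_{jk}(s)\bigr)X_{jk}(\tau,t).$$
By (A.2) the right side has modulus at most $C_1\delta^3$, with $C_1$ independent of $M$ and $m$. Therefore $|R(s,t)|\le(M/\sqrt2+C_1)\delta^3$. Taking $M\ge4C_1$, and large enough for the case $\ell\le1$, proves (A.3) by induction.

*Step 3.* Fix $0<\eta\le M^{-2}$, put $t=(1+\eta)s$, and let $s\to\infty$. By (A.2) and (A.3), $x$ varies by $O(\eta^{1/2})$ on $[s,t]$. Hence
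$$\int_s^tg=\eta H(x(s),b)+O(\eta^{3/2})+o(1).$$
By Step 1, the terms $A_kX_k$, $A_{11}X_{11}$ and $A_{22}X_{22}$ tend to zero, while both $X_{12}$ and $-X_{21}$ equal $\frac12\eta s\Lambda(s)+o(s)$. Moreover $f_1f_2'-f_2f_1'=2(1-x^2)^2$. Writing $\lambda(s)=\Lambda(s)+b$, we conclude from (A.3) that
$$x((1+\eta)s)-x(s)=\eta H(x(s),\lambda(s))+O(\eta^{3/2})+o(1),\tag{A.4}$$
where the constant in the $O$-term does not depend on $\eta$.

Let $\xi(s)=\Psi^{-1}(\lambda(s))$ and $e(s)=|x(s)-\xi(s)|$. For $x\in[-1,1]$, the number $H(x,\lambda(s))$ has the sign of $\xi(s)-x$. Since $\lambda$ is bounded, for each $\varepsilon>0$ there is a $\kappa>0$ such that $|H(x(s),\lambda(s))|\ge\kappa$ whenever $e(s)\ge\varepsilon$.

Choose $\eta$ so small that $x$ varies by at most $\varepsilon/2$ on $[s,(1+\eta)s]$ and the $O$-term in (A.4) is at most $\kappa\eta/3$. By Step 1, $\xi((1+\eta)s)-\xi(s)\to0$. Therefore, for all sufficiently large $s$,
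$$e((1+\eta)s)\le\max\{e(s)-\kappa\eta/3,\ 2\varepsilon\}.$$
Since $e\le2$, applying this inequality $\lceil6/(\kappa\eta)\rceil$ times shows that $e(s)\le2\varepsilon$ for all large $s$. As $\varepsilon$ was arbitrary, $e(s)\to0$. ∎
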